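# How wrong can the model-based variance be in a cluster randomized trial with a baseline period? Sharp large-sample bounds for the nested-exchangeable model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel cluster randomized trial with a baseline period (PB-CRT) is often analyzed with a nested-exchangeable mixed-effects (NEME) model. Lee and Li (2024) showed that its point estimator is vulnerable to informative cluster sizes. Yet in their case study, it was the only model whose model-based variance agreed with the jackknife. We determine how wrong that variance can be as the number of clusters grows, assuming bounded cluster sizes, finite outcome variances and convergent likelihood-based variance components.

In a 1:1 PB-CRT where each cluster has the same size in both periods, the model-based variance is too small by at most a factor of 2, and this factor is sharp. A nominal 95% interval therefore has limiting coverage of at least 83.4% for the weighted effect targeted by the fitted model, however informative the sizes are.

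For constant treatment effects and sizes that do not vary within clusters, we find the exact worst-case factor for every multi-period design. It is $3T/\pi^2+O(1)$ for the standard stepped wedge with $T$ sequences, and $2J/(\log J+O(1))$ for the best non-parallel rollout over $J$ periods. Finally, under constant effects or 1:1 allocation to two sequences, a variance-components model never understates the limiting variance if and only if its random effects can have the covariance matrix of the randomized treatment sequence. One extra variance component always achieves this.

## 1. Introduction

In a cluster randomized trial (CRT), cluster sizes are informative when the treatment effect varies with them. The participant-average and cluster-average treatment effects (pATE and cATE) then generally differ (Kahan et al., 2023), and a mixed-effects model may estimate neither (X. Wang et al., 2022).

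Lee and Li (2024) studied this problem in the PB-CRT. They compared the independence estimating equation (IEE) with the fixed-effects (FE), exchangeable mixed-effects (EME) and NEME models, and the NEME point estimator fared worst. Later work covers crossover trials (Lee et al., 2025) and robust estimation under informative sizes (Lee et al., 2026).

Their re-analysis of the JIAH trial contains an observation that points the other way. Every model-based variance was well below its jackknife counterpart, except that of the NEME model. This could mean that the NEME model happened to be correct for those data. It could also mean that its variance has some protection even when the model is wrong.

The closest earlier result concerns trials without a baseline period. Extending B. Wang et al. (2019), B. Wang et al. (2021) proved that the model-based variance of a random-intercept analysis remains valid under arbitrary misspecification, given 1:1 allocation and non-informative sizes. For multi-period trials, particular misspecifications are known to invalidate model-based variances (Kasza & Forbes, 2019; Voldal et al., 2022), and robust variance estimators are recommended (Ouyang et al., 2024; B. Wang et al., 2024). To our knowledge, no distribution-free bound on the error of the NEME variance has been given.

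In this article, we derive:

i. the sharp worst-case error in a PB-CRT, allowing informative sizes;
ii. the exact worst-case error for any multi-period design, under constant effects and sizes that are constant within clusters;
iii. the asymptotically smallest such error among non-parallel rollout designs;
iv. a necessary and sufficient condition for a mixed-effects model never to understate the variance, under constant effects or 1:1 allocation to two sequences.

Several ideas have classical antecedents. Watson (1955) gave eigenvalue bounds on the bias of least-squares variance estimators. The theory of valid randomization links the validity of an analysis to pairwise assignment probabilities (Grundy & Healy, 1950; Bailey & Rowley, 1987). Barr et al. (2013) argued that the design should determine the random effects.

Sections 2 and 3 introduce the estimands and models. Section 4 treats the PB-CRT, Section 5 evaluates other designs, and Section 6 characterizes the models with a safe variance. Section 7 contains concluding remarks. Proofs are in the Appendix.

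## 2. Potential outcomes framework & estimands of interest

Consider $I$ clusters observed in periods $j=0,\dots,J-1$, with $K_{ij}$ participants in each cluster-period cell. A *design* is a probability distribution $p$ on treatment sequences $x\in\{0,1\}^J$. For $X\sim p$, define
$$\xi=X-E[X],\qquad \Sigma=E[\xi\xi'],$$
and assume $\Sigma\neq0$. The PB-CRT gives probability $1/2$ to each of $(0,0)'$ and $(0,1)'$, so $\Sigma=\mathrm{diag}(0,1/4)$. A *rollout* design is one in which treatment is never withdrawn.

Let $Y_{ijk}(x)$ be the potential outcomes and $\bar Y_i(x)\in\mathbb R^J$ their cell means. Write $\bar Y_i=\bar Y_i(X_i)$, and let $SS_i$ be the observed within-cell sum of squares. We assume the following.

**A1.** The cluster records, consisting of sizes and potential outcomes, are independent and identically distributed. Sizes are unaffected by treatment and satisfy $1\le K_{ij}\le K_{\max}$ for some finite $K_{\max}$. Outcomes have finite second moments, and $E[SS_i]>0$.

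**A2.** For each $x$, a fixed number $Ip(x)+O(1)$ of clusters is allocated to $x$, completely at random.

Expectations refer to a random cluster with an independent sequence $X\sim p$. Sizes and potential outcomes may be dependent in any way, and none of our bounds involves $K_{\max}$.

In a PB-CRT, baseline outcomes are unaffected by assignment. With $\Delta_i$ denoting the mean treatment effect in the follow-up cell of cluster $i$,
$$pATE=\frac{E[K_{i1}\Delta_i]}{E[K_{i1}]},\qquad cATE=E[\Delta_i].$$

Some results for general designs need one more condition, which every PB-CRT satisfies.

**A3.** Either the design has two equally likely sequences, or the treatment effect is constant, meaning that $\bar Y_i(x)-\delta_0x$ does not depend on $x$ for some number $\delta_0$.

The second alternative includes the null hypothesis of no effect.

## 3. Analytic models

### 3.1 Mixed-effects models

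We consider the unweighted working models
$$Y_{ijk}=\mu_j+\xi_{ij}\delta+c_{ij}+\epsilon_{ijk},\qquad c_i\sim N(0,\Lambda),\qquad \epsilon_{ijk}\overset{iid}{\sim}N(0,\sigma^2).$$
Centering the treatment indicator only reparameterizes the period effects. The matrix $\Lambda$ ranges over a closed convex cone $\mathcal C$ of positive semidefinite matrices. With $\mathrm I_J$ the identity matrix and $\mathbf 1$ the vector of ones:

- the IEE has $\Lambda=0$;
- the EME model has $\Lambda=\tau_\alpha^2\mathbf 1\mathbf 1'$;
- the NEME model has $\Lambda=\tau_\alpha^2\mathbf 1\mathbf 1'+\tau_\gamma^2\mathrm I_J$.

The FE model replaces the EME random intercepts with fixed ones.

Put $\theta=(\sigma^2,\Lambda)$, $\beta=(\mu',\delta)'$ and
$$Z_i=(\mathrm I_J,\ \xi_i),\qquad V_i=\sigma^2\mathrm{diag}(1/K_{ij})+\Lambda,\qquad W_i=V_i^{-1}.$$
Let $\hat\theta$ maximize the likelihood (ML) or the restricted likelihood (REML), and let $\hat\beta$ be the corresponding generalized least squares estimator. The *model-based variance* $\hat v$ is the last diagonal entry of $(\sum_iZ_i'\hat W_iZ_i)^{-1}$.

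Like Lee and Li, we assume that the variance components have a probability limit.

**A4.** $\hat\theta\xrightarrow{P}\theta_*=(\sigma_*^2,\Lambda_*)$, a nonrandom limit with $\sigma_*^2>0$.

This holds whenever the expected log-likelihood has a unique maximizer (Appendix A.2).

### 3.2 The target of the fitted model

Define $\beta(\theta)=E[Z_i'W_iZ_i]^{-1}E[Z_i'W_i\bar Y_i]$, with last coordinate $\delta(\theta)$. In a PB-CRT, with matrix indices $0$ and $1$, randomization gives
$$\delta(\theta)=\frac{E[W_{i,11}\Delta_i]}{E[W_{i,11}]}.\tag{3.1}$$
For the NEME model with $K_{i0}=K_{i1}$, this is the weighted estimand in Lee and Li's Equation 4.13.

We assess intervals against $\delta(\hat\theta)$, the population average effect under the weights the model actually uses. This separates the accuracy of the standard error from the choice of estimand. If $E[\Delta_i\mid K_{i0},K_{i1}]$ is constant, then $\delta(\hat\theta)=pATE=cATE$. In any design with a constant effect, $\delta(\hat\theta)=\delta_0$.

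## 4. Convergence of the model-based variance

### 4.1 The variance inflation factor

Evaluating everything at $\theta_*$, define
$$e_i=\bar Y_i-Z_i\beta(\theta_*),\qquad u_i=W_ie_i,\qquad U=E[u_iu_i'],\qquad \bar W=E[W_i].$$

**Lemma 1.** *Under A1, A2 and A4, as $I\to\infty$,*
$$\frac{\hat\delta-\delta(\hat\theta)}{\sqrt{\hat v}}\xrightarrow{d}N(0,\Gamma),\qquad \Gamma=\frac{E[\mathrm{Var}(\xi_i'u_i\mid X_i)]}{\mathrm{tr}(\Sigma\bar W)}.$$
*If A3 also holds, then $\Gamma=\mathrm{tr}(\Sigma U)/\mathrm{tr}(\Sigma\bar W)$.*

We call $\Gamma$ the *inflation factor*. A nominal 95% interval has limiting coverage $2\Phi(1.96/\sqrt\Gamma)-1$, where $\Phi$ is the standard normal distribution function.

A correctly specified model has $U=\bar W$, so $\Gamma=1$. A misspecified model retains part of this identity, because fitting the variance components enforces it.

**Lemma 2.** *Under A1, A2 and A4,*
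$$\mathrm{tr}(GU)\le\mathrm{tr}(G\bar W)\quad\text{for every }G\in\mathcal C.$$
*Equality holds if $\Lambda_*-\varepsilon G\in\mathcal C$ for some $\varepsilon>0$.*

Both lemmas are proved in Appendix A.1.

### 4.2 The NEME model in a PB-CRT

**Theorem 1.** *Fit the NEME model to a PB-CRT under A1, A2 and A4.*

*(a) In general, $\Gamma\le1+\bar W_{00}/\bar W_{11}$. In particular, $\Gamma\le2$ if $K_{i0}=K_{i1}$, or if $(K_{i0},K_{i1})$ has the same distribution as $(K_{i1},K_{i0})$. The constant 2 cannot be lowered, even for Gaussian outcomes with equal sizes and no treatment effect.*

*(b) If $K_{i0}\le rK_{i1}$ almost surely, with $r\ge1$, then $\Gamma\le1+r$. This is sharp for every integer $r$.*

*(c) If all cells have the same size and the limit of $\hat\tau_\gamma^2$ is positive, then*
$$\Gamma=\frac{2\,\Omega_{11}}{\Omega_{00}+\Omega_{11}},\qquad \Omega=E[e_ie_i'].$$

The proof is in Appendix A.3. When $K_{i0}=K_{i1}$, the theorem has three large-sample consequences:

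- The 95% model-based interval covers $\delta(\hat\theta)$ with probability at least 83.4%.
- Multiplying the standard error by $\sqrt2$ guarantees nominal coverage, and no smaller multiplier does.
- If the mean effect is nonpositive at every cluster size, a one-sided 2.5% test finds a positive effect with probability at most 8.3%.

Part (b) shows that oversampling the baseline weakens the guarantee. In the setting of part (c), the model-based variance is exactly right whenever cell means are equally variable at baseline and follow-up, whatever else is misspecified.

There is also a finite-sample version. Suppose the two arms contain the same collection of size pairs, all satisfying $K_{i0}\le rK_{i1}$ with $r\ge1$. Then, for every data set fitted with $\hat\sigma^2>0$, the uncorrected cluster sandwich variance is at most $(1+r)\hat v$.

### 4.3 The IEE, FE and EME models

The other three models have no such protection. Their inflation factors grow linearly with the cell size even when the data follow the NEME model with $\tau_\gamma^2>0$ (Appendix A.3). This familiar failure (Hooper et al., 2018) is included in Table 1 for comparison.

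Table 1. Unweighted analyses of a PB-CRT with $K_{i0}=K_{i1}$.

| Method | Consistent for the pATE under informative sizes | Supremum of $\Gamma$ | Infimum of limiting 95% coverage of the method's own target |
|---|---|---|---|
| IEE | Yes | $\infty$ | 0% |
| FE | Yes | $\infty$ | 0% |
| EME | No | $\infty$ | 0% |
| NEME | No | 2 | 83.4% |
| Augmented NEME (Section 6) | No | 1 | 95% |

## 5. Evaluation of the NEME variance in other designs

Throughout this section, $J\ge2$ and sizes may vary between clusters but not between periods within a cluster. Let $\Gamma^*$ be the supremum of the NEME inflation factor over all such populations satisfying A1–A4. It depends only on the design.

### 5.1 The exact worst case

Let $Q=\mathbf 1\mathbf 1'/J$ and $P=\mathrm I_J-Q$. Define
$$a=\mathrm{tr}(P\Sigma),\qquad b=\mathrm{tr}(Q\Sigma),\qquad \bar a=\frac a{J-1},\qquad \bar\Sigma=\bar aP+bQ.$$
Here $a$ and $b$ measure treatment variation within and between clusters, and $\bar\Sigma$ is the average of $\Sigma$ over all reorderings of the periods. Let $\mathcal U$ be the set of positive definite matrices $M$ with $\mathrm{tr}(QM)\le\mathrm{tr}(M)/J$.

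**Theorem 2.** *For every design,*
$$\Gamma^*=\sup_{M\in\mathcal U}\ \frac{\mathrm{tr}(\Sigma M)}{\min\{\mathrm{tr}(\bar\Sigma M),\ \mathrm{tr}(\Sigma)\,\mathrm{tr}(M)/J\}}\ \le J.\tag{5.1}$$
*The supremum is approached by Gaussian populations with equal sizes and no treatment effect.*

*For a rollout design with $a>0$, put $\eta=\lambda_{\max}(P\Sigma P)/\bar a$ and $\kappa=\lambda_{\max}(\bar\Sigma^{-1}\Sigma)$. Then*
$$\eta\le\Gamma^*\le\kappa\le\eta+1,\tag{5.2}$$
*and $\Gamma^*=\kappa$ whenever $\kappa\ge1+a/b$.*

Thus, under A3, variation in cluster size and its association with outcomes do not enlarge the worst case. The only rollout designs with $a=0$ are parallel designs without a baseline, in which each cluster is always or never treated. We call all other rollout designs *non-parallel*.

**Corollary 1.**

*(a) A parallel design without a baseline has $\Gamma^*=1$.*

*(b) A two-arm design with $J$ periods, including at least one baseline period and at least one follow-up period, has $\Gamma^*=J$.*

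*(c) The standard stepped wedge, with $T\ge2$ equally likely sequences and $T+1$ periods, has*
$$\Gamma^*=\frac{3T}{(T-1)(T+2)\sin^2\phi}=\frac{3T}{\pi^2}+O(1).$$
*Here $\phi$ is the unique solution in $[\pi/(2T),\pi/T)$ of*
$$2T\cos(T\phi)\sin\phi+(T-2)\sin(T\phi)\cos\phi=0.\tag{5.3}$$

Proofs are in Appendices A.4 and A.5. By parts (a) and (b), turning just the first period of a parallel trial into a baseline raises the worst case from 1 to $J$. Table 2 gives numerical values.

Table 2. Worst-case NEME inflation and limiting coverage under the assumptions of Section 5.

| Design | $J$ | $\Gamma^*$ | Coverage of a 95% interval |
|---|---|---|---|
| Parallel, no baseline | any | 1 | 95.0% |
| PB-CRT | 2 | 2 | 83.4% |
| Two arms with baseline | 5 | 5 | 61.9% |
| Stepped wedge, $T=2$ | 3 | 3 | 74.2% |
| Stepped wedge, $T=3$ | 4 | 2.8 | 75.9% |
| Stepped wedge, $T=10$ | 11 | 4.33 | 65.4% |
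| Stepped wedge, $T=20$ | 21 | 7.19 | 53.5% |

### 5.2 The best possible rollout

A different schedule of adoption times might be expected to keep $\Gamma^*$ bounded in a long trial. In fact, it can gain only a logarithmic factor.

**Theorem 3.** *As $J\to\infty$, the infimum of $\Gamma^*$ over non-parallel rollout designs with $J$ periods is*
$$\frac{2J}{\log J+O(1)}.$$

This rate is achieved by concentrating adoption near the middle period, with a fraction $1/k$ of clusters adopting at least $k$ periods away from it (Appendix A.6).

### 5.3 Arbitrary treatment effects

A finite bound survives without A3, although we do not claim that it is sharp in general.

**Proposition 1.** *For a non-parallel rollout design under A1, A2 and A4, with sizes constant within clusters,*
$$\Gamma\le\max_{x:\,p(x)>0}(x-E[X])'\,\bar\Sigma^{-1}(x-E[X]).$$
*For the standard stepped wedge, the right side equals $T+5-16/(T+2)$.*

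In this generality, $\delta(\hat\theta)$ is a regression coefficient that need not have a useful causal interpretation.

## 6. Models that never understate the variance

We again allow sizes to vary between periods within clusters.

**Theorem 4.** *Fix a design and a model from Section 3.1 with cone $\mathcal C$. Then $\Gamma\le1$ for every population satisfying A1–A4 if and only if*
$$\Sigma\in\mathcal C.$$
*When $\Sigma\in\mathcal C$, any such population with $\Lambda_*-\varepsilon\Sigma\in\mathcal C$ for some $\varepsilon>0$ has $\Gamma=1$.*

The proof is in Appendix A.7. The required covariance structure is that of the randomization, which is known before the trial begins. The smallest cone that contains the NEME model and has this guarantee is therefore the *augmented NEME* model,
$$\Lambda=\tau_\alpha^2\mathbf 1\mathbf 1'+\tau_\gamma^2\mathrm I_J+\tau_d^2\Sigma,\qquad \tau_\alpha^2,\tau_\gamma^2,\tau_d^2\ge0.$$
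Under A1–A4, its model-based variance is asymptotically exact if the limit of $\hat\tau_d^2$ is positive, and is exact or conservative otherwise.

In a PB-CRT, the added term is an independent cluster random effect acting only at follow-up. In *lme4* notation, the model is

`y ~ followup + trt + (1|cluster) + (1|cluster:period) + (0 + followup|cluster)`

where `followup` is a numeric indicator. Here the guarantee allows arbitrary effect heterogeneity and any imbalance between baseline and follow-up sizes. In the standard stepped wedge, the added term is a discrete Brownian bridge over the periods, and the guarantee applies under constant effects.

If the NEME model is correct, both models have the same limit $\theta_*$. By Lemma 1, augmentation then costs no asymptotic efficiency.

## 7. Discussion

Lee and Li's comparison of point estimators favors the IEE, FE and EME models over the NEME model. For model-based variances, the ordering is reversed. In a PB-CRT with $K_{i0}=K_{i1}$, the likelihood equation for $\tau_\gamma^2$ controls the total weighted residual variation over the two periods. The treatment effect score uses only the follow-up part, to which the model attributes half of the total. The worst case puts all of the variation there, which gives the factor 2.

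Our results have several limitations. The coverage statements are asymptotic in the number of clusters, for a fixed design and population, so they do not replace small-sample corrections. They concern unweighted linear models. They also leave the estimand problem in place, since under informative sizes $\delta(\hat\theta)$ need not be the pATE or the cATE.

We have not re-analyzed the JIAH trial. Its sizes vary greatly between periods, so the relevant results are the general bound in Theorem 1(a) and the augmented model, rather than the constant 2.

### 7.1 Conclusions

In a 1:1 PB-CRT with many clusters and equal baseline and follow-up sizes, the NEME model understates the variance around its own target by at most a factor of 2 under our regularity conditions. This protection deteriorates without bound in longer non-parallel rollouts, whatever the adoption schedule. Under constant effects or 1:1 allocation to two sequences, one random effect with the covariance of the randomization removes the understatement.

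## A Appendix

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\psi_i(\theta)=Z_i'W_i(\theta)\{\bar Y_i-Z_i\beta(\theta)\}$, so that $E[\psi_i(\theta)]=0$ for every $\theta$.

Sizes and sequences take finitely many values. Hence $\psi_i(\theta)=C(\theta)S_i$, where $C$ is a continuous nonrandom matrix function and $S_i$ collects the variables $1\{K_i=k,X_i=x\}(1,\bar Y_i')'$ over all size vectors $k$ and sequences $x$. Therefore
$$I^{-1/2}\sum_i\{\psi_i(\hat\theta)-\psi_i(\theta_*)\}=\{C(\hat\theta)-C(\theta_*)\}\,I^{-1/2}\sum_i(S_i-E[S_i])=o_P(1).$$

Since $\xi_i$ has mean zero and is independent of the sizes, $I^{-1}\sum_iZ_i'\hat W_iZ_i$ converges to a block diagonal matrix with blocks $\bar W$ and $A=\mathrm{tr}(\Sigma\bar W)>0$. It follows that $I\hat v\xrightarrow{P}1/A$ and
$$\sqrt I\{\hat\delta-\delta(\hat\theta)\}=A^{-1}I^{-1/2}\sum_i\xi_i'u_i+o_P(1).$$
The central limit theorem within each sequence gives the first claim.

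For the second claim, note that $E[\psi_i(\theta_*)]=0$ means $E[u_i]=0$ and $E[\xi_i'u_i]=0$.

- With two equally likely sequences, $\xi_i=\pm d$ for a fixed vector $d$, and $\Sigma=dd'$. The two equations give $E[d'u_i\mid X_i]=0$. The numerator of $\Gamma$ is thus $E[(d'u_i)^2]=\mathrm{tr}(\Sigma U)$.
- With a constant effect, $\delta(\theta)=\delta_0$, so $u_i$ is independent of $X_i$ and has mean zero. The numerator is again $\mathrm{tr}(\Sigma U)$. ∎

**Lemma 2.** Put $N_i=\sum_jK_{ij}$ and $H=\sum_iZ_i'W_iZ_i$. Separating cell means from within-cell contrasts shows that $\hat\theta$ minimizes
$$\ell_I(\theta)=\min_\beta\frac1I\sum_i\Big[(N_i-J)\log\sigma^2+\frac{SS_i}{\sigma^2}+\log\det V_i+(\bar Y_i-Z_i\beta)'W_i(\bar Y_i-Z_i\beta)\Big]+\frac{\chi}{I}\log\det H,$$
where $\chi=0$ for ML and $\chi=1$ for REML.

Let $\hat u_i=\hat W_i(\bar Y_i-Z_i\hat\beta)$. The derivative at $\hat\theta$ with respect to $\Lambda$ in direction $G$ is
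$$\frac1I\sum_i\{\mathrm{tr}(G\hat W_i)-\hat u_i'G\hat u_i\}-\frac\chi I\,\mathrm{tr}\Big(\hat H^{-1}\sum_iZ_i'\hat W_iG\hat W_iZ_i\Big).\tag{A.1}$$
For any fixed $\Lambda\in\mathcal C$, the direction $G=\Lambda-\hat\Lambda$ is feasible, so (A.1) is nonnegative. Its last term is $O_P(1/I)$. Passing to the limit gives
$$\mathrm{tr}\{(\Lambda-\Lambda_*)(\bar W-U)\}\ge0.$$
Taking $\Lambda=\Lambda_*+G$ proves the inequality. Taking $\Lambda=\Lambda_*-\varepsilon G$ proves the equality. ∎

### A.2 Limits of the variance components

The sharpness proofs require populations that satisfy A4. We use the usual consistency argument for misspecified likelihoods (White, 1982).

Let $\ell$ be $\ell_I$ with averages replaced by expectations and $\chi=0$. The ML criterion is continuous in $\theta$ and finitely many sample moments, and the REML term vanishes uniformly on compact sets. Hence $\ell_I\to\ell$ in probability, uniformly on compact subsets of $(0,\infty)\times\mathcal C$.

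Put $t=\sigma^2+\|\Lambda\|$. Then $V_i\succeq\sigma^2\mathrm I_J/K_{\max}$ and $t/K_{\max}\le\|V_i\|\le t$. Consequently,
$$\log\det V_i\ge(J-1)\log\sigma^2+\log t-J\log K_{\max},\qquad H\succeq t^{-1}\sum_iZ_i'Z_i.$$
For large $I$, with bars denoting sample means,
$$\ell_I(\theta)\ge\Big(\bar N-\frac{\chi(J+1)}I\Big)\log\sigma^2+\frac{\overline{SS}}{\sigma^2}+\frac12\log\Big(1+\frac{\|\Lambda\|}{\sigma^2}\Big)-O(1).\tag{A.2}$$
Since $E[SS_i]>0$, the minimizers lie in a fixed compact set with probability tending to one. Thus A4 holds whenever $\ell$ has a unique minimizer.

**Lemma 3.** *Let $\Omega$ be positive definite, with $\omega_1=\mathrm{tr}(P\Omega)/(J-1)$ and $\omega_2=\mathrm{tr}(Q\Omega)$. There is a Gaussian population with equal sizes, no treatment effect and $E[e_ie_i']=\Omega$, for which the NEME fit satisfies A4. The limit of $\hat\tau_\gamma^2$ is positive, and*
$$\bar W=\begin{cases}\omega_1^{-1}P+\omega_2^{-1}Q,&\omega_1\le\omega_2,\\[2pt] (J/\mathrm{tr}\,\Omega)\,\mathrm I_J,&\omega_1\ge\omega_2.\end{cases}$$

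*Proof.* Fix $K\ge2$ and $0<\sigma_0^2<K\lambda_{\min}(\Omega)$. Let $Y_{ijk}=c_{ij}+\epsilon_{ijk}$, with $c_i\sim N(0,\Omega-\sigma_0^2\mathrm I_J/K)$ and independent $N(0,\sigma_0^2)$ errors.

The working precision is $w_1P+w_2Q$, subject to $K/\sigma^2\ge w_1\ge w_2>0$, and
$$\ell=J(K-1)\Big(\log\sigma^2+\frac{\sigma_0^2}{\sigma^2}\Big)+(J-1)(w_1\omega_1-\log w_1)+(w_2\omega_2-\log w_2).\tag{A.3}$$
This is strictly convex in $(1/\sigma^2,w_1,w_2)$.

Ignore the first constraint for the moment. The minimizer then has $\sigma^2=\sigma_0^2$. If $\omega_1\le\omega_2$, it has $w_1=1/\omega_1$ and $w_2=1/\omega_2$. Otherwise it lies on the boundary, where $w_1=w_2=J/\mathrm{tr}\,\Omega$. In both cases $1/w_1\ge\lambda_{\min}(\Omega)>\sigma_0^2/K$, so the ignored constraint holds strictly. ∎

### A.3 Proof of Theorem 1 and related claims

**Upper bounds.** Lemma 1 gives $\Gamma=U_{11}/\bar W_{11}$. Lemma 2 with $G=\mathrm I_2$ gives
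$$U_{11}\le U_{00}+U_{11}\le\bar W_{00}+\bar W_{11}.$$
Exchanging $K_{i0}$ and $K_{i1}$ exchanges $W_{i,00}$ and $W_{i,11}$, which proves the bounds in (a). For (b),
$$\frac{W_{i,00}}{W_{i,11}}=\frac{\sigma^2/K_{i1}+\tau_\alpha^2+\tau_\gamma^2}{\sigma^2/K_{i0}+\tau_\alpha^2+\tau_\gamma^2}\le r.$$

**Part (c) and sharpness of 2.** Let the common limiting matrix $V$ have diagonal entries $v$ and off-diagonal entries $c=\tau_\alpha^2$. Direct inversion gives
$$U_{11}-U_{00}=\frac{\Omega_{11}-\Omega_{00}}{v^2-c^2},\qquad \mathrm{tr}\,\bar W=\frac{2v}{v^2-c^2}.$$
Since $\tau_\gamma^2>0$, equality holds in Lemma 2 for $G=\mathrm I_2$ and for $G=V^2=(v-c)^2\mathrm I_2+2vc\,\mathbf 1\mathbf 1'$. These equalities read $\mathrm{tr}\,U=\mathrm{tr}\,\bar W$ and $\mathrm{tr}\,\Omega=2v$. Hence
$$\Gamma=\frac{\mathrm{tr}\,U+U_{11}-U_{00}}{\mathrm{tr}\,\bar W}=1+\frac{\Omega_{11}-\Omega_{00}}{\Omega_{00}+\Omega_{11}}.$$
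Lemma 3 with $\Omega=\mathrm{diag}(\varepsilon,1)$ now gives $\Gamma=2/(1+\varepsilon)$.

**Sharpness of $1+r$.** Fix $0<g<1+r$ and a large integer $k$. Let the sizes be $(rK,K)$, where $K=k$ with probability $k^{-2}$ and $K=2$ otherwise. Put $\omega=gE[K]$ and $n=(r+1)E[K]$.

There is no treatment effect. All cell means are zero, except that the follow-up mean is $\pm\sqrt\omega$ with equal probabilities when $K=k$. Choose within-cell deviations so that $E[SS_i]=n-\omega/k$. Then $\beta(\theta)=0$ for every $\theta$.

Write $\Lambda=\sigma^2\tilde\Lambda$, and let $t$ be the common diagonal entry of $\tilde\Lambda$. Minimizing $\ell$ over $\sigma^2$ leaves, up to a constant,
$$F(\tilde\Lambda)=n\log\{E[SS_i]+q(\tilde\Lambda)\}+E\log\det\{\mathrm I_2+\mathrm{diag}(rK,K)\tilde\Lambda\},$$
where $q(\tilde\Lambda)=\sigma^2E[\bar Y_i'W_i\bar Y_i]$.

Since $W_{i,11}\ge1/V_{i,11}$, we have $q(\tilde\Lambda)\ge\omega/\{k(1+kt)\}$, with equality at $\tilde\Lambda=0$. The determinant is at least $1+(r+1)Kt$. For $k\ge2(r+1)$, the inequality $\log(1+y)\ge y/(1+y)$ gives
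$$\begin{aligned}F(\tilde\Lambda)-F(0)&\ge n\log\Big\{1-\frac{\omega t}{n(1+kt)}\Big\}+(1-k^{-2})\log\{1+2(r+1)t\}\\&\ge\frac t{1+kt}\Big[2(r+1)(1-k^{-2})-\frac{\omega}{1-\omega/(nk)}\Big].\end{aligned}$$
The bracket tends to $2(r+1-g)>0$. For large $k$, the unique minimizer of $\ell$ is therefore $\Lambda_*=0$, $\sigma_*^2=1$. At this point $U_{11}=\omega$ and $\bar W_{11}=E[K]$, so $\Gamma=g$. ∎

**The finite-sample version.** Matching sizes give $\sum_i\hat W_i\xi_i=0$. Hence $\hat v=4/\sum_i\hat W_{i,11}$, and the sandwich variance is $\hat v^2\sum_i\hat u_{i1}^2/4$. Their ratio is $\sum_i\hat u_{i1}^2/\sum_i\hat W_{i,11}$.

With $G=\mathrm I_2$, expression (A.1) is nonnegative, and so is the subtracted REML term. Thus
$$\sum_i\|\hat u_i\|^2\le\sum_i\mathrm{tr}\,\hat W_i\le(1+r)\sum_i\hat W_{i,11}.$$

**The other models.** Generate data from the NEME model with common size $K$, residual variance $\sigma_0^2$ and $\tau_\gamma^2>0$. For the IEE,
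$$\Gamma=\frac{\sigma_0^2+K(\tau_\alpha^2+\tau_\gamma^2)}{\sigma_0^2+\tau_\alpha^2+\tau_\gamma^2}.$$
The FE residual mean square converges to $s^2=\sigma_0^2+K\tau_\gamma^2/(2K-1)$. Its ratio of true to model-based variance therefore tends to $g_K=(\sigma_0^2+K\tau_\gamma^2)/s^2$.

For the EME model, minimizing (A.3) with $w_1=K/\sigma^2$ gives $\sigma_*^2=s^2$ and $w_2=1/\omega_2\le w_1$. Hence $\Gamma=(w_1g_K+w_2)/(w_1+w_2)\ge g_K/2$. All three factors diverge with $K$.

### A.4 Proof of Theorem 2

Denote the denominator in (5.1) by $d(M)$ and the supremum by $S$.

**Finiteness.** We have $\Sigma\preceq\mathrm{tr}(\Sigma)\mathrm I_J$. We also have $\Sigma\preceq J\bar\Sigma$, by the following cases:

- If $a,b>0$, then $\mathrm{tr}(\bar\Sigma^{-1}\Sigma)=J$.
- If $a=0$, then $\Sigma=\bar\Sigma$.
- If $b=0$, then $\Sigma\preceq aP=(J-1)\bar\Sigma$.

Thus $S\le J$. Replacing $M$ by $M+\varepsilon\mathrm I_J$ and letting $\varepsilon\to0$ extends $\mathrm{tr}(\Sigma M)\le S\,d(M)$ to every positive semidefinite $M$ with $\mathrm{tr}(QM)\le\mathrm{tr}(M)/J$.

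**Upper bound.** Sizes are constant within clusters, so $\bar W=w_1P+w_2Q$ with $w_1\ge w_2>0$. Lemma 2 gives $\mathrm{tr}\,U\le\mathrm{tr}\,\bar W$ and $\mathrm{tr}(QU)\le w_2$.

Choose $t\ge0$ so that $M=U+tP$ has the same trace as $\bar W$. Then $\mathrm{tr}(QM)\le w_2\le\mathrm{tr}(M)/J$. There are two cases.

- If the limit of $\hat\tau_\alpha^2$ is positive, equality in Lemma 2 gives $\mathrm{tr}(QM)=w_2$. Then $\mathrm{tr}(PM)=(J-1)w_1$, so $\mathrm{tr}(\bar\Sigma M)=aw_1+bw_2=\mathrm{tr}(\Sigma\bar W)$.
- If that limit is zero, then $\bar W=w_1\mathrm I_J$, so $\mathrm{tr}(\Sigma)\mathrm{tr}(M)/J=\mathrm{tr}(\Sigma\bar W)$.

In both cases,
$$\mathrm{tr}(\Sigma U)\le\mathrm{tr}(\Sigma M)\le S\,d(M)\le S\,\mathrm{tr}(\Sigma\bar W).$$

**Attainment.** Given $M\in\mathcal U$, consider the two matrices
$$W=\frac{\mathrm{tr}(PM)}{J-1}P+\mathrm{tr}(QM)\,Q\qquad\text{and}\qquad W=\frac{\mathrm{tr}\,M}J\,\mathrm I_J.$$
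Apply Lemma 3 to $\Omega=W^{-1}MW^{-1}$. Because $M\in\mathcal U$, the first choice has $\omega_1\le\omega_2$ and the second has $\omega_1\ge\omega_2$. In each case the lemma gives $\bar W=W$, and so $U=W\Omega W=M$. The two resulting values of $\mathrm{tr}(\Sigma\bar W)$ are the two entries of the minimum $d(M)$. This proves (5.1).

**Rollout designs.** The events $\{X_j=1\}$ are nested, so all entries of $\Sigma$ are nonnegative. Hence $Jb=\mathbf 1'\Sigma\mathbf 1\ge a+b$, which means $b\ge\bar a>0$. For $M\in\mathcal U$,
$$\frac{\mathrm{tr}(\Sigma)\mathrm{tr}(M)}J-\mathrm{tr}(\bar\Sigma M)=(b-\bar a)\Big\{\frac{\mathrm{tr}\,M}J-\mathrm{tr}(QM)\Big\}\ge0.$$
Thus $d(M)=\mathrm{tr}(\bar\Sigma M)$, and $\Gamma^*\le\kappa$. Taking $M=zz'$, with $z\perp\mathbf 1$ a leading eigenvector of $P\Sigma P$, gives $\Gamma^*\ge\eta$.

Let $B=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$ and $q=\mathbf 1/\sqrt J$. Then $q'Bq=1$, and
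$$\kappa=\|B^{1/2}(P+Q)B^{1/2}\|\le\|PBP\|+\|QBQ\|=\eta+1.$$

Finally, let $y$ be a leading unit eigenvector of $B$, so that $(q'y)^2\le1/\kappa$. The vector $z=\bar\Sigma^{-1/2}y$ satisfies
$$\|Qz\|^2=\frac{(q'y)^2}b,\qquad \|Pz\|^2=\frac{1-(q'y)^2}{\bar a}.$$
Therefore $zz'$ lies in the closure of $\mathcal U$ exactly when $(q'y)^2\le b/(a+b)$. This holds if $\kappa\ge1+a/b$, and then $M=zz'$ gives the ratio $\kappa$. ∎

### A.5 Proofs of Corollary 1 and Proposition 1

**Corollary 1(a, b).** In (a), $\Sigma=\bar\Sigma=bQ$, and every ratio in (5.1) equals 1. In (b), $a>0$ and $\Sigma$ has rank one. Hence $\kappa=\mathrm{tr}\,B=J\ge1+a/b$.

**Corollary 1(c).** Here $\Sigma_{jl}=j(T-l)/T^2$ for $0\le j\le l\le T$. Summation gives
$$b=\frac{T-1}{12},\qquad \bar a=\frac{(T-1)(T+2)}{12T^2},\qquad \bar\Sigma^{-1}=\bar a^{-1}(\mathrm I_J-c\,\mathbf 1\mathbf 1'),\qquad c=\frac{T-2}{T^2}.$$

We first verify that $\Gamma^*=\kappa$. Since $(\Sigma\mathbf 1)_j=j(T-j)/(2T)$, we have $\|P\Sigma q\|^2=(T-1)(T+2)(T+3)/(720T)$. Therefore
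$$\kappa\ge\frac{q'B^2q}{q'Bq}=1+\frac{\|P\Sigma q\|^2}{\bar ab}=1+\frac{T(T+3)}{5(T-1)}\ge1+\frac{T+2}T=1+\frac ab.$$
The last inequality is equivalent to $(T-2)(T^2-5)\ge0$, which holds for every integer $T\ge2$.

To compute $\kappa$, note that $\Sigma$ vanishes outside coordinates $1,\dots,T-1$. On those coordinates it equals $(TL)^{-1}$, where $L$ is tridiagonal with diagonal entries 2 and adjacent entries $-1$. Thus $\kappa=1/(\bar aT\nu)$, where $\nu$ is the smallest eigenvalue of
$$Lz=\nu(\mathrm I_{T-1}-c\,\mathbf 1\mathbf 1')z.\tag{A.4}$$
The matrix on the right is positive definite and at most $\mathrm I_{T-1}$. For $T\ge3$, the Courant–Fischer theorem shows that the second smallest eigenvalue of (A.4) is at least that of $L$, namely $4\sin^2(\pi/T)$. Any eigenvalue below this is therefore the smallest. For $T=2$ there is only one eigenvalue.

The left side of (5.3) is nonnegative at $\pi/(2T)$ and negative at $\pi/T$, so it has a root $\phi$ in the stated interval. Set
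$$z_j=\cos\{(2j-T)\phi\}-\cos(T\phi).$$
Then $z_0=z_T=0$, the other coordinates are positive, and
$$(Lz)_j=4\sin^2\phi\,\{z_j+\cos(T\phi)\},\qquad \sum_jz_j=\sin(T\phi)\cot\phi-T\cos(T\phi).$$
Equation (5.3) is equivalent to $\cos(T\phi)=-c\sum_jz_j$. Hence $z$ solves (A.4) with $\nu=4\sin^2\phi<4\sin^2(\pi/T)$. This proves both the formula and the uniqueness of $\phi$.

For $T\ge3$, (5.3) gives $T\phi=\pi-\arctan\{2T\tan\phi/(T-2)\}=\pi-O(1/T)$, which yields the expansion. ∎

**Proposition 1.** Since $b\ge\bar a>0$, the matrix $\bar\Sigma$ belongs to the NEME cone. Lemma 2 gives
$$E[u_i'\bar\Sigma u_i]\le\mathrm{tr}(\bar\Sigma\bar W)=\mathrm{tr}(\Sigma\bar W).$$
The bound now follows from Lemma 1 and the Cauchy–Schwarz inequality $(\xi_i'u_i)^2\le(\xi_i'\bar\Sigma^{-1}\xi_i)(u_i'\bar\Sigma u_i)$.

In the standard stepped wedge, $\xi_T=0$, and $\xi_0,\dots,\xi_{T-1}$ are $T$ equally spaced numbers with spacing $1/T$, in some order. Thus $\|\xi\|^2-(\mathbf 1'\xi)^2/T=(T^2-1)/(12T)$, and
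$$\xi'\bar\Sigma^{-1}\xi=\frac1{\bar a}\Big\{\frac{T^2-1}{12T}+\frac{2(\mathbf 1'\xi)^2}{T^2}\Big\}.$$
The maximum of $|\mathbf 1'\xi|$ is $(T-1)/2$, which gives the stated value. ∎

### A.6 Proof of Theorem 3

Write $\lambda=\lambda_{\max}(P\Sigma P)$. By (5.2), $\Gamma^*$ lies between $(J-1)\lambda/a$ and $(J-1)\lambda/a+1$. It therefore suffices to show that the supremum of $a/\lambda$ is $\frac12\log J+O(1)$. The argument uses the familiar connection between Poincaré constants and discrete Hardy inequalities (Miclo, 1999).

**A bound for every rollout.** Let $x^{(t)}$ be the sequence with entries $1\{j\ge t\}$. Write $X=x^{(R)}$, with adoption time $R\in\{0,\dots,J\}$. Identifying $0$ and $J$, regard $R$ as a point on a cycle with $J$ vertices.

For any function $f$ on the cycle, the vector $z_j=f(j)-f(j+1)$ satisfies $z\perp\mathbf 1$ and $z'X=f(R)-f(0)$. Hence
$$\mathrm{Var}\,f(R)\le\lambda\sum_j\{f(j+1)-f(j)\}^2.\tag{A.5}$$

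Let $s\ge0$ be the smallest integer for which some ball of radius $s$ has probability at least $1/4$. Let $m$ be its center and $D$ the cyclic distance from $m$ to $R$. We first show that $D$ is concentrated on the scale $\lambda$.

For an integer $k\ge1$, apply (A.5) to $f=\min\{1,(D-s)_+/k\}$. The sum on the right is at most $2/k$, and the variance is at least $\Pr(f=0)\Pr(f=1)$. Therefore
$$\Pr(D\ge s+k)\le8\lambda/k.\tag{A.6}$$

If $s\ge1$, the ball of radius $2s-1$ around $m$ is covered by three balls of radius $s-1$, each of probability below $1/4$. Thus $\Pr(D\ge2s)>1/4$, and (A.6) gives $s\le32\lambda$. This inequality is trivial if $s=0$. Using (A.6) again,
$$E\sqrt D\le\sqrt s+\int_0^\infty\min\{1,8\lambda/y^2\}\,dy\le\sqrt{128\lambda}.$$

Next apply (A.5) to $f=\sqrt D$:
$$\mathrm{Var}\sqrt D\le2\lambda\sum_{1\le k\le J/2}(\sqrt k-\sqrt{k-1})^2\le\lambda\Big(\frac12\log J+3\Big).$$

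The vector $X-x^{(m)}$ is, up to sign, the indicator of $l=|R-m|$ coordinates. Hence $\|P(X-x^{(m)})\|^2=l(J-l)/J\le D$. Combining these bounds,
$$a\le E\|P(X-x^{(m)})\|^2\le E[D]=\mathrm{Var}\sqrt D+(E\sqrt D)^2\le\lambda\Big(\frac12\log J+131\Big).$$

**A matching design.** Let $J\ge4$, $m=\lfloor J/2\rfloor$ and $h=m-1$. Choose $R$ with $|R-m|\le h$ and
$$\Pr(R\ge m+k)=\Pr(R\le m-k)=\frac1{2k},\qquad k=1,\dots,h.$$
For any $z\in\mathbb R^J$,
$$z'\Sigma z\le E\{z'(X-x^{(m)})\}^2=\sum_{k,l=1}^h\frac{z_{m+k-1}z_{m+l-1}+z_{m-k}z_{m-l}}{2\max(k,l)}\le2\|z\|^2.$$
The last step uses the classical inequality $\sum_{k,l}y_ky_l/\max(k,l)\le4\sum_ky_k^2$ (Hardy et al., 1952). It follows from the Schur test, because $\sum_{l\ge1}l^{-1/2}/\max(k,l)\le4k^{-1/2}$. Thus $\lambda\le2$.

Moreover,
$$\mathrm{tr}\,\Sigma=\sum_{k=1}^h\frac1k\Big(1-\frac1{2k}\Big)=\log J+O(1),\qquad b=\frac{\mathrm{Var}\,R}J=\frac1J\sum_{k=1}^h\frac{2k-1}k\le1.$$
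Since $a=\mathrm{tr}\,\Sigma-b$, we obtain $a/\lambda\ge\frac12\log J-O(1)$. ∎

### A.7 Proof of Theorem 4

If $\Sigma\in\mathcal C$, both the inequality and the equality follow from Lemmas 1 and 2 with $G=\Sigma$.

Suppose that $\Sigma\notin\mathcal C$. By the separating hyperplane theorem, there is a symmetric matrix $F$ with $\mathrm{tr}(F\Sigma)>0$ and $\mathrm{tr}(FG)\le0$ for all $G\in\mathcal C$.

For small $\varepsilon>0$, take a population with two participants per cell and no treatment effect. Let $\bar Y_i\sim N(0,\mathrm I_J+\varepsilon F)$, and choose within-cell deviations so that $E[SS_i]=2J-2\varepsilon\,\mathrm{tr}\,F$. With $V=\sigma^2\mathrm I_J/2+\Lambda$, the limiting criterion is
$$\ell^{(\varepsilon)}=J\log\sigma^2+\frac{2J-2\varepsilon\,\mathrm{tr}\,F}{\sigma^2}+\log\det V+\mathrm{tr}\{V^{-1}(\mathrm I_J+\varepsilon F)\}.$$
At $(\sigma^2,\Lambda)=(2,0)$, the derivative in $\sigma^2$ is zero. The derivative in any direction $G\in\mathcal C$ is $-\varepsilon\,\mathrm{tr}(FG)\ge0$. This point therefore satisfies the first-order conditions.

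It remains to show that it is the unique global minimizer. In the linear coordinates $(\sigma^2,V)$, the function $\ell^{(0)}$ has the unique minimizer $(2,\mathrm I_J)$, with positive definite Hessian there. Hence $\ell^{(\varepsilon)}$ is strictly convex on a fixed ball around this point for all small $\varepsilon$.

The population version of (A.2) confines all minimizers to a common compact set, on which $\ell^{(\varepsilon)}\to\ell^{(0)}$ uniformly. For small $\varepsilon$, all minimizers therefore lie in the ball. Strict convexity and the first-order conditions identify the unique minimizer as $(\sigma^2,\Lambda)=(2,0)$.

Thus A4 holds with $\bar W=\mathrm I_J$ and $U=\mathrm I_J+\varepsilon F$, and
$$\Gamma=1+\varepsilon\,\frac{\mathrm{tr}(F\Sigma)}{\mathrm{tr}\,\Sigma}>1.\qquad∎$$
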